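# How Many Modes Does a Stationary Policy Need in Offline RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

In-sample offline reinforcement learning produces a reweighted behavior policy, often multimodal, and commonly compresses it into a Gaussian actor. We determine what this restriction costs in data. Consider finite-state discounted MDPs with effective horizon $H$, and a learner that must return a stationary policy with at most $k$ modes per state. Assume single-policy concentrability, and a critic class that is realizable and Bellman complete for a given class of possibly multimodal policies. Up to polynomial factors in the other parameters, the worst-case sample complexity for expected regret $\epsilon$ is $\epsilon^{-\Theta(1+H/k)}$. In particular, Gaussian policies can need $e^{\Omega(H)}$ episodes on problems where a known 16-mode policy is exponentially close to optimal. The lower bound holds for every algorithm, even when the dual solution of Regularized Evaluation Gap (REG) is realizable and a short known list of unimodal policies contains a covered optimal one. For one mode we also determine, up to constants, how the exponent depends on transition noise. It is bounded for deterministic dynamics. Our upper bounds use zero-variance components and impose no smoothness across states.

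## 1. Introduction

Offline reinforcement learning (RL) trains an agent from logged interactions alone. Its main obstacle is distribution shift: the learned policy may go where the data say little. In-sample methods such as IQL (Kostrikov et al., 2022), OptiDICE (Lee et al., 2021) and REG (Shen et al., 2026) respond by fitting values on logged actions only. They learn a reweighting of the behavior policy, and a separate extraction step turns it into an actor.

There is no agreement on how expressive this actor must be. The reweighted policy inherits modes from the data, which argues for diffusion actors (Wang et al., 2023; Hansen-Estruch et al., 2023). Yet every finite MDP has a deterministic optimal policy, which suggests that one well-chosen mode is enough. Shen et al. (2026) train a Gaussian actor with a mode-seeking update and match diffusion methods on D4RL. Their finite-sample analysis, however, concerns the reweighted policy and not the Gaussian actor.

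REG makes the question sharp. Its one-sided loss certifies a whole set of actions, and every policy confined to that set inherits a guarantee (Lemma 4.1). Given the exact solution, one may therefore commit to any certified mode. How much additional data does this commitment require when the solution must be estimated?

We answer this for stationary policies in finite-state discounted MDPs. Our contributions are as follows.

1. We prove that any learner returning at most $k$ modes per state can need $(50\epsilon)^{-\Omega(H/k)}/(64H)$ episodes. The hard instances satisfy the standard assumptions of both pessimistic and dual methods, and are trivial for a policy with $16k$ modes.

2. We give an extraction rule that needs no knowledge of the MDP: draw $k$ actions per state once, and use only those. It turns any policy of regret $\delta$ into one of expected regret at most $3\delta^{k/(k+H)}$.

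3. Under completeness and single-policy coverage (Assumption 3.1), we identify the optimal exponent of $1/\epsilon$ up to absolute constants in the cases below. Here $\sigma$ bounds the probability that a transition deviates from its most likely outcome.

| Actor | Transition noise | Optimal exponent |
|---|---|---|
| $k$ modes | $\sigma\ge 1/k$, including unrestricted | $\Theta(1+H/k)$ |
| one mode | $\sigma\ge 1/H$ | $\Theta(\sigma H\log(e/\sigma))$ |
| one mode | $\sigma\le 1/H^2$, including deterministic | $\Theta(1)$ |

Corollary 4.6 covers every $\sigma$ for one mode.

## 2. Related Works

**Expressive Policies.** Several empirical methods model multimodal data and then commit to one mode (Chen et al., 2024; Wang et al., 2024). Vu et al. (2026) study approximation and estimation error for diffusion policies. Li et al. (2026) prove hardness for a family of local updates to parametric actors. Simchowitz et al. (2025) prove exponential compounding error for smooth imitators in continuous control. Our lower bound places no restriction on the update rule, the parametrization or the smoothness of the actor.

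**Partial Coverage.** Polynomial sample complexity under single-policy coverage follows from Bellman completeness (Xie et al., 2021) or from realizability of a regularized dual solution (Zhan et al., 2022). Neither result limits the number of modes. We use both estimators as the first stage of our learner. The lower bounds of Foster et al. (2022) and Liu et al. (2026) show that other assumptions are insufficient for all learners. We borrow their idea of hiding structure in a large state space, but our instances are hard only because of the mode budget.

**Stochastic and Deterministic Policies.** Randomization helps under partial observability (Singh et al., 1994). The closest work is by Ghosh et al. (2022), who view offline uncertainty as partial observability and show that Markov policies can be far from Bayes-optimal. In their locked-doors example, a policy keeps trying the wrong door. Our construction builds on this picture, but repeating an action loses no reward there. It only makes rare transitions typical. In a known MDP, a stochastic policy splits exactly into deterministic ones (Feinberg & Rothblum, 2012). Our extraction rule, which resembles sparse sampling (Kearns et al., 2002), has no model to use.

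## 3. Preliminaries

An MDP $(\mathcal S,\mathcal A,P,r,\gamma,d_0)$ has finite $\mathcal S$, Euclidean $\mathcal A$, rewards in $[0,1]$, and effective horizon $H=1/(1-\gamma)\ge2$. A *policy* is always stationary and Markov. We write $d_\pi$ for its normalized discounted occupancy and $J_\pi=\mathbb E_{d_\pi}[r]\in[0,1]$. Its *regret* is $J^*-J_\pi$, where $J^*=\sup_\pi J_\pi$. Value functions $V^\pi,Q^\pi$ are unnormalized.

Let $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, $\mathcal T^\pi f=r+\gamma Pf(\cdot,\pi)$ and $A_V=r+\gamma PV-V$. The standard evaluation identities (Shen et al., 2026, Lemma 4.1 and Eq. 16) state that, for bounded $V$ and $f$,

$$J_\pi=(1-\gamma)\mathbb E_{d_0}[V]+\mathbb E_{d_\pi}[A_V]=(1-\gamma)\mathbb E_{d_0}[f(s,\pi)]+\mathbb E_{d_\pi}[\mathcal T^\pi f-f].\tag{1}$$

The data are $n$ independent episodes of a behavior policy $\mu$. Each ends with probability $1-\gamma$ after every transition. Its first state thus has law $d_0$, and its last state–action pair has law $d_\mu$.

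**Modes and Noise.** A law on $\mathbb R$ is *unimodal* if its distribution function is convex to the left of some point and concave to the right. In higher dimensions we require this of every one-dimensional projection. Gaussians and point masses qualify. A policy is *$k$-modal* if at each state it is a mixture of at most $k$ unimodal laws. An MDP has *noise $\sigma$* if every state–action pair has a successor of probability at least $1-\sigma$.

**Learning Assumptions.** The first setting is that of Xie et al. (2021). Let $\mathrm{cov}$ denote the sup-norm covering number.

**Assumption 3.1.** The learner is given a finite policy class $\Pi$ and a class $\mathcal F$ of $[0,H]$-valued critics. For all $\pi\in\Pi$, we have $Q^\pi\in\mathcal F$ and $\mathcal T^\pi\mathcal F\subseteq\mathcal F$. Some optimal $\pi^*\in\Pi$ satisfies $d_{\pi^*}\le Cd_\mu$. For all $\eta\in(0,1]$, we have $\log|\Pi|+\log\mathrm{cov}(\mathcal F,\eta H)\le D\log(e/\eta)$, where $D\ge1$.

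The second setting is in-sample learning. Up to rescaling $\alpha$, square-loss REG minimizes

$$\tfrac1{2\alpha}\mathbb E_{d_\mu}\big[\max(0,A_V)^2\big]+(1-\gamma)\mathbb E_{d_0}[V].$$

A *REG solution* is a pair $(V_\alpha,\omega_\alpha)$ satisfying its optimality conditions: $\omega_\alpha=\max(0,A_{V_\alpha})/\alpha$ holds $d_\mu$-almost everywhere, and $\omega_\alpha d_\mu$ is the occupancy of a policy $\pi_\alpha$. The following assumption is that of Zhan et al. (2022).

**Assumption 3.2.** For some $\alpha\in(0,1]$, the learner is given $\mu$ and finite classes $\mathcal V,\mathcal W$ whose product contains a REG solution. Their members satisfy $|V|\le B$ and $0\le\omega\le B$, where $B\ge1$.

## 4. Offline RL with a Mode Budget

We first explain why mode-seeking is safe given an exact solution. We then prove that it is costly with finite data, give an extraction rule, and combine the two.

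### 4.1. The Challenge of Policy Extraction

Let $\mathcal E_\alpha=\{(s,a):A_{V_\alpha}(s,a)<0\}$. For a policy with $d_\pi\ll d_\mu$, put $C_\pi=\mathbb E_{d_\mu}[(d_\pi/d_\mu)^2]$ and $\mathrm{bias}_\alpha(\pi)=\sqrt{\alpha C_\pi(2+\alpha C_\pi)}$.

**Lemma 4.1** (Support Certificate). *Under Assumption 3.2, for every $\pi$ with $C_\pi<\infty$ and every policy $\pi'$,*

$$J_\pi-J_{\pi'}\le \mathrm{bias}_\alpha(\pi)+2B\,d_{\pi'}(\mathcal E_\alpha).$$

*See A.1 for proof.*

The actor need not resemble $\pi_\alpha$. It only has to avoid $\mathcal E_\alpha$. But data locate this set only where $d_\mu$ has mass, and dropping modes changes which states the actor visits.

### 4.2. A Lower Bound for Every Learner

**Theorem 4.2** (Price of Few Modes). *Let $k\ge1$, $H\ge2$, $\sigma\in(0,1]$ and $\epsilon>0$. Define*

$$q=\min\Big\{\frac\sigma2,\frac1{128k}\Big\},\qquad \kappa_-=\frac{\log\frac1{16kq}}{15\log\big(1+\frac1{qH}\big)},\qquad N=\frac{2kq}{H}(50\epsilon)^{-\kappa_-},$$

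*and suppose $N\ge1$. There is a finite family of MDPs with $\mathcal A=\mathbb R$ and noise $\sigma$, sharing their state space, behavior policy and function classes, such that in every member:*

*(a) Assumption 3.1 holds with $C=2$, $|\Pi|=2$ and $D=O(H^2\log^2(k/\epsilon))$;*

*(b) Assumption 3.2 holds for every $\alpha\le1/2$, with $|\mathcal V|=1$, $|\mathcal W|=2$ and $B=H$;*

*(c) a fixed list of $8k$ unimodal policies contains an optimal policy $\pi$ with $d_\pi\le64k\,d_\mu$;*

*(d) a fixed $16k$-modal policy has regret at most $1/N$.*

*Every learner that sees at most $N$ episodes and returns a $k$-modal policy has expected regret greater than $\epsilon$ on some member. See A.2 for proof.*

For $\sigma\ge1/k$, we have $\kappa_-\ge H/(1000k)$ and $N=(50\epsilon)^{-\kappa_-}/(64H)$. Taking $k=\sigma=1$ and $\epsilon=1/150$ gives $N=e^{\Omega(H)}$. This applies to weighted behavior cloning and to the orthogonal policy gradient of Shen et al. (2026), since both return a Gaussian actor.

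The construction is a sequence of doors. One of $16k$ keys opens a door at once, and any other key slips through with probability $q$. A policy that keeps trying all keys rarely slips. A $k$-modal policy usually lacks the right key and repeats its own until it slips. After about $m/q$ steps it reaches a region that the data visit with probability exponentially small in $m$. Every action along the way can be in-sample and optimal.

### 4.3. Extraction by Frozen Samples

**Algorithm 1** Frozen Sampling

1. **Input:** a policy $\pi$ and a budget $k$.
2. For every state $s$, draw $a_{s,1},\dots,a_{s,k}\sim\pi(\cdot|s)$, all independently.
3. **Return** the policy $\pi^{(k)}$ that plays one of $a_{s,1},\dots,a_{s,k}$ uniformly at each visit to $s$.

The draws can be made on first visit and cached. The next lemma shows that one extra termination outcome per state offsets the entire cost of reusing them.

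**Lemma 4.3** (Domination). *For every MDP, policy $\pi$ and bounded $g\ge0$,*

$$\mathbb E\,\mathbb E_{\pi^{(k)}}\Big[\sum_{t\ge0}\gamma^t\Big(\frac k{k+1}\Big)^{t+1}g(s_t,a_t)\Big]\le\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\Big],$$

*where the outer expectation is over the draws. See A.3 for proof.*

Call $g\ge0$ a *unit cost* if its expected discounted sum is at most 1 under every policy and from every state. Write $G_\pi$ for this sum from $d_0$. The unit cost $(1-\gamma)(V^*-Q^*)$ gives $G_\pi=J^*-J_\pi$, and $(1-\gamma)\mathbb I_{\mathcal E}$ gives $G_\pi=d_\pi(\mathcal E)$. Define

$$\kappa_\sigma=1+\frac{\log(e/\sigma)}{\log\big(1+\frac1{\sigma H}\big)},\qquad \kappa_0=\lim_{\sigma\to0}\kappa_\sigma=2 .$$

**Theorem 4.4** (Extraction). *Let $g$ be a unit cost and $G_\pi\le\delta\le1$.*

*(a) In every MDP, $\mathbb E\,G_{\pi^{(k)}}\le3\,\delta^{k/(k+H)}$.*

*(b) In every MDP with noise $\sigma$, $\mathbb E\,G_{\pi^{(1)}}\le4\,(H\delta)^{1/(6\kappa_\sigma)}$.*

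*See A.4 for proof.*

### 4.4. Sample Complexity

**Theorem 4.5** (Upper Bounds). *Let the MDP have noise $\sigma$, let $\epsilon\in(0,1)$, and put $\kappa=\min\{1+H/k,\ \kappa_\sigma\}$. There are learners returning a $k$-modal policy $\tilde\pi$ with the following guarantees.*

*(a) Under Assumption 3.1, $\mathrm{poly}(C,D,H)\,(4/\epsilon)^{30\kappa}$ episodes give $J^*-\mathbb EJ_{\tilde\pi}\le\epsilon$.*

*(b) Under Assumption 3.2, $\mathrm{poly}(B,H,1/\alpha,\log(2|\mathcal V||\mathcal W|))\,(8B/\epsilon)^{30\kappa}$ episodes give $J_\pi-\mathbb EJ_{\tilde\pi}\le\mathrm{bias}_\alpha(\pi)+\epsilon$ for every $\pi$ with $C_\pi<\infty$.*

*See A.5 for proof.*

Let $\kappa^*(k,H,\sigma)$ be the infimum of all $\theta$ such that some learner with $k$-modal output attains expected regret $\epsilon$ from $\mathrm{poly}(C,D)\,\epsilon^{-\theta}$ episodes. This must hold for all $\epsilon\in(0,1)$ and all instances with noise $\sigma$ satisfying Assumption 3.1. The polynomial may depend on $k$, $H$ and $\sigma$.

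**Corollary 4.6** (Optimal Exponent). *With absolute implied constants,*

$$\kappa^*(k,H,\sigma)=\Theta(1+H/k)\ \text{ for }\sigma\ge1/k,\qquad \kappa^*(1,H,\sigma)=\Theta(\kappa_\sigma)\ \text{ for all }\sigma\in[0,1].$$

*See A.6 for proof.*

**The Role of $k$.** Under Assumption 3.1 with unrestricted noise, sample complexity polynomial in $(C,D,H,1/\epsilon)$ is possible exactly when $k=\Omega(H)$. The required expressiveness is set by the horizon, however many modes the data have.

**The Role of $\sigma$.** With deterministic transitions, a deterministic policy that revisits a state cycles forever and reaches nothing new. One mode then costs only polynomially many samples. At $\sigma=1/H$, about one deviation per episode, the exponent is already $\Theta(\log H)$. Parity between Gaussian and diffusion actors on deterministic simulators therefore need not carry over to noisy systems.

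## 5. Conclusion

The number of modes of a stationary actor trades against data. Under completeness and single-policy coverage, the optimal exponent is $\Theta(1+H/k)$ with unrestricted noise, and $\Theta(\kappa_\sigma)$ for a single mode.

The results have four limits. First, the lower bound uses stationarity and repeated visits to states. An actor that observes the time step can use a new draw at each step and lose nothing in expectation. Second, completeness in the hard instances holds for two multimodal policies. If Assumption 3.1 holds with a class $\Pi$ of unimodal policies, ordinary pessimism already returns one with polynomially many samples. Third, the upper bounds hold in expectation and return mixtures of point masses that need not vary smoothly with the state. Fourth, for growing $k$ and $\sigma<1/k$, our bounds do not always match.

# A. Proofs

## A.1. Proof of Lemma 4.1

Let $v=(1-\gamma)\mathbb E_{d_0}V_\alpha$ and $\chi=\mathbb E_{d_\mu}\omega_\alpha^2$. By (1) and Cauchy–Schwarz,

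$$J_{\pi_\alpha}-v=\alpha\chi,\qquad J_\pi-v\le\alpha\,\mathbb E_{d_\pi}\omega_\alpha\le\alpha\sqrt{C_\pi\chi}.$$

Hence $1\ge J_{\pi_\alpha}-J_\pi\ge\alpha(\chi-C_\pi)/2$. This gives $\alpha\chi\le2+\alpha C_\pi$, and so $J_\pi-v\le\mathrm{bias}_\alpha(\pi)$. Since $A_{V_\alpha}\ge-2B$, identity (1) also gives $J_{\pi'}\ge v-2B\,d_{\pi'}(\mathcal E_\alpha)$. $\square$

## A.2. Proof of Theorem 4.2

Set

$$K=8k,\quad p=\min\{q,1/H\},\quad \lambda=(2K-1)q,\quad \rho=\Big(1+\frac1{qH}\Big)^{-1},\quad m=\Big\lfloor\frac{\log\frac1{50\epsilon}}{15\log(1/\rho)}\Big\rfloor .$$

Then $\lambda\le16kq\le1/8$ and $(16kq)^{-m}\ge8HN$. As $N\ge1$, we obtain

$$m\ge1,\qquad NH\lambda^m\le\tfrac18,\qquad\rho^{15m}\ge50\epsilon.\tag{2}$$

**Actions and rewards.** There are $4K$ *cells* $[j,j+\zeta]$, for $j=1,\dots,4K$, of width $\zeta=\epsilon/(24KH)$. Label them by pairs (key, sign) in $\{1,\dots,2K\}\times\{+,-\}$. The behavior policy is uniform on their union.

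An action outside the cells earns 0 and leaves the state unchanged. An action in a cell earns 1 if its sign is correct, and 0 otherwise. The correct sign is $+$ everywhere except at one absorbing state $b$, where it is a hidden $z\in\{+,-\}$. Call this reward $r_z$. The transitions below concern cell actions and depend only on the key.

**Ladders.** A ladder of length $\ell$ has states $(x,c)$, with position $x\in\mathbb Z_\ell$ and height $c\in\{0,\dots,m-1\}$. Each position has a *right key* in $\{1,\dots,K\}$, which moves *down* to $(x+1,\max\{c-1,0\})$. Any other key *slips* with probability $q$, moving *up* to $(x+1,c+1)$, and otherwise leaves the state unchanged. Reaching height $m$ exits the ladder. The MDP has three ladders.

- The *decoy* has length $2m$ and right key 1 everywhere. It exits to $b$.
- The *test* has length $2m$ and hidden right keys $v_x$. It exits to $b$.
- The *gate* has a large length $M$ and hidden right keys $u_x$. It exits to a waiting state $\top$.

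The gate has three further features.

1. A hidden *safe key* $i^*\in\{K+1,\dots,2K\}$ moves down instead of up when it slips.
2. State $(x,c)$ is named $(x,\,c+o_x\bmod m)$, for hidden offsets $o_x\in\mathbb Z_m$. Data and policies refer to these names.
3. At each step from the gate or $\top$, a *clock* rings with probability $p$. The move is then replaced by a jump to a uniform position at height 0, on the decoy if the agent is on the gate, and on the test if it is at $\top$. Until the clock rings, $\top$ does not change.

The initial state is uniform on height 0 of the gate. The family is indexed by $(z,v,u,o,i^*)$. Every action has a successor of probability at least $(1-p)(1-q)\ge1-\sigma$.

**Step 1: the behavior policy stays low.** Define the *nominal height* by counting every slip as an up move, including slips of the safe key. It is at least the true height, and it is reset to 0 when the clock rings. An *alarm* occurs when it first reaches $m$. Before the alarm, the agent is on the gate or the decoy.

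Condition on the time at which the clock rings. At all other steps under $\mu$, the nominal height moves up with probability $\lambda/(2K)$ and down with probability $1/(2K)$. The measure $c\mapsto\lambda^c$ satisfies detailed balance, so it is subinvariant for the chain killed at $m$. It also dominates the point mass at 0. By induction, for all $t$ and $c$,

$$\Pr(\text{no alarm by time }t,\ \text{nominal height }c\text{ at time }t)\le\lambda^c,\qquad\Pr(\text{alarm at time }t)\le\lambda^m.\tag{3}$$

An episode has $H$ transitions on average, so it contains an alarm with probability at most $H\lambda^m$. Likewise $d_\mu(b)\le H\lambda^m$.

**Step 2: properties (a)–(d).** Let $\pi_\pm$ be uniform on the cells rewarded by $r_\pm$, and set $\Pi=\{\pi_+,\pi_-\}$. Both choose keys uniformly, so both have the state occupancy of $\mu$. Thus $J_{\pi_z}=1$ and $d_{\pi_z}/d_\mu=2r_z$. The policy $\pi_+$ is $16k$-modal and has regret at most $d_\mu(b)\le1/N$. This proves (d).

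For (b), take $V_\alpha\equiv H(1-2\alpha)$. Then $\max(0,A_{V_\alpha})/\alpha=2r_z$, so $\mathcal V=\{V_\alpha\}$ and $\mathcal W=\{2r_+,2r_-\}$ suffice.

For (a), let $\mathcal U$ be the set of functions $V:\mathcal S\to[0,H]$ that are constant on the gate together with $\top$, and agree at corresponding states of the test and decoy. Let $\mathcal F$ consist of all $r+\gamma PV$, with $V\in\mathcal U$ and $(r,P)$ from any member of the family.

Fix $f\in\mathcal F$ and $\pi\in\Pi$. Under a uniform key, the test and decoy have the same transition law, whatever $v$ is. The two destinations of the clock also have the same mean value for every $V\in\mathcal U$. Therefore $f(\cdot,\pi)\in\mathcal U$, and so $\mathcal T^\pi f\in\mathcal F$. As $\mathcal F$ is closed and $\mathcal T^\pi$ is a contraction, $Q^\pi\in\mathcal F$.

The function $r+\gamma PV$ depends on the member only through $(z,v)$, which takes $2K^{2m}$ values. The set $\mathcal U$ has $2m^2+2$ free coordinates. We may thus take $D=2m^2+4+2m\log K$. Since $m\le H\log(1/\epsilon)$, this proves (a).

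For (c), and $K<i\le2K$, let $\pi^i$ be uniform on cell $(i,+)$ on the gate and on cell $(1,+)$ elsewhere. The policy $\pi^{i^*}$ remains at height 0 and always earns 1.

Let $R$ be the first time index after the clock rings. Let $T$ be independent, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Under $\pi^{i^*}$, the state $s_T$ is uniform on height 0 of the gate if $T<R$, and on height 0 of the decoy otherwise. Under $\mu$, given $(T,R)$, it lies in that same row with probability at least $6/7-T\lambda^m$, by (3). It is uniform within the row by rotation symmetry.

By memorylessness, $\mathbb E[T\mid T<R]\le H$ and $\mathbb E[T\mid T\ge R]\le2H$. Since $6/7-2H\lambda^m>1/2$, the ratio of state occupancies is at most 2. The ratio of action densities is $4K$. This proves (c).

**Step 3: reduction to $k$ cells.** At most one cell lies within distance less than $1/3$ of the mode of a unimodal law. At distance at least $1/3$, its density is at most 3. Hence, at each state, a $k$-modal policy $\pi$ has at most $k$ *principal* cells, and all other cells have total mass at most $12K\zeta=\epsilon/(2H)$.

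Let $\pi'$ be $\pi$ conditioned on the principal cells. If they have mass zero, let it use any single cell. Actions outside the cells earn nothing and keep the state, and $V^{\pi'}\ge0$. Therefore

$$\mathbb E_{a\sim\pi(\cdot|s)}\big[(r+\gamma PV^{\pi'})(s,a)\big]\le V^{\pi'}(s)+\epsilon/2 .$$

By (1), $J_\pi\le J_{\pi'}+\epsilon/2$. The map $\pi\mapsto\pi'$ does not depend on the member. It thus suffices to prove expected regret above $3\epsilon/2$ for learners whose output is supported on at most $k$ cells per state.

**Step 4: what the data reveal.** Draw all coordinates of $(z,v,u,o,i^*)$ independently and uniformly. Along with the data, reveal $u_x$ at each gate position that the data enter. Alarms can now be read from the data. Let $x_0$ be the initial position of an independent evaluation episode.

Call the data and $x_0$ *good* if three conditions hold: no episode contains an alarm, no gate position is entered twice, and none of $x_0,\dots,x_0+2m-1$ is entered. The first fails with probability at most $NH\lambda^m\le1/8$. An episode with $\ell$ transitions stays within an arc of $\ell+1$ gate positions with a uniform starting point. So for $M$ large enough, the other two fail with total probability at most $1/8$. The good event has probability at least $3/4$.

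Consider the likelihood of good data, with the offsets of entered positions integrated out. Each entered position shows one masked height, which is uniform. Whether the agent stays or advances does not depend on $i^*$. No value of $i^*$ would have led to $\top$, because the nominal height stayed below $m$. The test and $b$ are never seen.

The likelihood therefore does not depend on $i^*$, $v$, $z$, or $(u_x,o_x)$ at unentered positions. Given good data, $x_0$ and the learner's output $\pi$, these variables remain independent and uniform. We condition on this information below.

**Step 5: the learned policy climbs.** Start at height 0, either at $x_0$ on the gate with the clock switched off, or at any position of the test. Let $\tau$ be the exit time. We claim that, for $\beta\in(0,1)$,

$$\mathbb E\,\beta^\tau\ge\tfrac12\varphi(\beta)^{2m},\qquad\varphi(\beta)=\frac{\beta q}{1-\beta+\beta q}.\tag{4}$$

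Consider the first $2m$ changes of position, stopping at the exit. They start from distinct positions. On the test, a down move requires $v_x$ to be among the at most $k$ keys used at the current state. As $v_x$ is independent of the past, each move is down with probability at most $k/K=1/8$.

On the gate, a down move requires $u_x$ or $i^*$ to be among those keys. Given the past, $u_x$ and $i^*$, the masked height on arrival is uniform, because $o_x$ is fresh. So the probability of reaching $x$ and moving down is at most

$$\frac1m\sum_{y\in\mathbb Z_m}\Pr\big(\pi\text{ uses }u_x\text{ or }i^*\text{ at the state named }(x,y)\big)\le\frac kK=\frac18 .$$

Here we used that each fixed key belongs to $\{u_x,i^*\}$ with probability $1/K$.

In both cases, the expected number of down moves is at most $m/4$. By Markov's inequality, there are at most $m/2$ of them with probability at least $1/2$. On this event the ladder is exited within $2m$ moves, since otherwise the height would be at least $3m/2-m/2=m$.

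Given the hidden parameters and the sequence of moves, the holding times are independent and geometric, with success probabilities at least $q$. Each contributes a factor of at least $\varphi(\beta)$. This proves (4).

**Step 6: regret.** To reach $b$, it suffices to climb the gate before the clock rings, wait at $\top$, and climb the test. Put $y=1/(qH)$. Using $\gamma\ge1/2$, $\gamma(1-p)\ge2/5$ and $1-\gamma(1-p)\le2/H$, we get

$$\varphi(\gamma(1-p))\ge\frac1{1+5y}\ge\rho^5,\qquad\frac{\gamma p}{1-\gamma+\gamma p}\ge\frac1{1+2\max\{1,y\}}\ge\frac\rho3,\qquad\varphi(\gamma)\ge\rho^2 .$$

The middle quantity is the expected discount while waiting at $\top$. The two climbs depend on independent hidden parameters, so (4) gives a conditional discounted probability of reaching $b$ of at least $\rho^{14m+1}/12$.

The sign $z$ is uniform and does not affect transitions. On average, half of the occupancy at $b$ therefore earns nothing. Since $J^*=1$, the expected regret is at least

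$$\frac34\cdot\frac12\cdot\frac{\rho^{15m}}{12}\ge\frac{50\epsilon}{32}>\frac{3\epsilon}2,$$

by (2). Some member attains this average, and Step 3 completes the proof. $\square$

## A.3. Proof of Lemma 4.3

Consider linear systems $v=c+Wv$, where $c\ge0$ and $W\ge0$ has row sums at most $\gamma$. Each side of the lemma is the $d_0$-average of the solution of such a system. For the right side and the left side respectively, row $s$ of $(c,W)$ is

$$\mathbb E_{a\sim\pi(\cdot|s)}\big(g(s,a),\ \gamma P(\cdot|s,a)\big)\qquad\text{and}\qquad\frac1{k+1}\sum_{i=1}^k\big(g(s,a_{s,i}),\ \gamma P(\cdot|s,a_{s,i})\big).$$

Replace the rows one at a time. We show that replacing row $s$, with all other rows fixed, does not increase any coordinate of $v$ in expectation.

Solving the other equations gives $v(x)=u(x)+f(x)v(s)$. Here $u\ge0$, $0\le f\le1$, $u(s)=0$ and $f(s)=1$, and neither function depends on row $s$. Define

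$$Y(a)=g(s,a)+\gamma(Pu)(s,a)\ge0,\qquad Z(a)=1-\gamma(Pf)(s,a)\in[1-\gamma,1],$$

with means $\bar Y,\bar Z$ under $\pi(\cdot|s)$. Before the replacement, $v(s)=\bar Y/\bar Z$. Afterwards, writing $Y_i=Y(a_{s,i})$ and $Z_i=Z(a_{s,i})$,

$$v(s)=\frac{Y_1+\dots+Y_k}{1+Z_1+\dots+Z_k}.$$

By symmetry, and by dropping $Z_1$ from the denominator, its mean is at most $k\bar Y\,\mathbb E[(1+Z_2+\dots+Z_k)^{-1}]$. We use the integral form of a negative moment (Chao & Strawderman, 1972) and the convexity bound $y^Z\le1-Z+Zy$:

$$\mathbb E\frac1{1+Z_2+\dots+Z_k}=\int_0^1(\mathbb E\,y^{Z})^{k-1}dy\le\int_0^1(1-\bar Z+\bar Zy)^{k-1}dy\le\frac1{k\bar Z}.$$

The new $v(s)$ thus has mean at most $\bar Y/\bar Z$. Every other coordinate is a nondecreasing affine function of $v(s)$. $\square$

## A.4. Proof of Theorem 4.4

The cases $\delta=0$ and $\sigma=0$ follow by taking limits, so assume both are positive.

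**Part (a).** For an integer $T\ge0$, bound the first $T$ steps by Lemma 4.3 and the rest by the unit-cost property:

$$\mathbb E\,G_{\pi^{(k)}}\le(1+1/k)^T\delta+\gamma^T.$$

Let $\theta=k/(k+H)$ and $T=\lceil\theta H\log(1/\delta)\rceil$. Then $\gamma^T\le\delta^\theta$ and $(1+1/k)^T\le2\delta^{-\theta H/k}=2\delta^{\theta-1}$. The bound is at most $3\delta^\theta$.

**Part (b).** If $\sigma>1/2$, then $\kappa_\sigma\ge1+\sigma H\ge(1+H)/2$, and (a) suffices. If $H\delta\ge1$, there is nothing to prove. So assume $\sigma\le1/2$ and $H\delta<1$.

Put $h=\sqrt{H\delta}$ and $\mathcal E=\{g>h/H\}$. Let $\tau$ be the first time that $(s_t,a_t)\in\mathcal E$. Then

$$\mathbb E_\pi\gamma^\tau\le\frac{\delta}{h/H}=h,\qquad G_{\pi^{(1)}}\le h+\mathbb E_{\pi^{(1)}}\gamma^\tau.\tag{5}$$

Write each transition law as $1-\sigma$ times a point mass, plus $\sigma$ times another law. Independent coins of bias $\sigma$ then mark each step as *regular* or *noisy*. We claim that, for an integer $T\ge0$ and real $j\ge0$,

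$$\mathbb E\Pr\nolimits_{\pi^{(1)}}(\tau\le T,\ \text{at most }j\text{ of the first }T\text{ steps are noisy})\le e^{3\sigma T}\sigma^{-j}\Pr\nolimits_\pi(\tau\le T).\tag{6}$$

Let $\Gamma$ be a path of distinct states with at most $T$ edges, each marked regular or noisy. For fixed draws, let $w(\Gamma)$ be the probability that $\pi^{(1)}$ follows $\Gamma$ from time 0 and first hits $\mathcal E$ at its end. Distinct states have independent draws, so $\mathbb E\,w(\Gamma)$ is the probability of the same event under $\pi$. These events are disjoint, which gives $\sum_\Gamma\mathbb E\,w(\Gamma)\le\Pr_\pi(\tau\le T)$.

Now fix the draws and take a trajectory counted on the left of (6). Erase its loops chronologically up to time $\tau$ (Lawler, 1980). This leaves a path $\Gamma$ as above, with $i\le j$ noisy edges. Let $I\subseteq\{1,\dots,T\}$ be the times at which those edges were taken.

A given pair $(\Gamma,I)$ forces the initial state, and forces a specified noisy edge at each time in $I$. By the Markov property, its probability is at most the initial probability times the product of the probabilities of those edges. If the pair can occur, each regular edge of $\Gamma$ has probability $1-\sigma$, and only its last state plays into $\mathcal E$. The bound is then at most $(1-\sigma)^{-T}w(\Gamma)\le e^{2\sigma T}w(\Gamma)$.

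There are $\binom Ti\le(1+\sigma)^T\sigma^{-i}\le e^{\sigma T}\sigma^{-j}$ choices of $I$. Summing over $\Gamma$ and averaging over the draws proves (6).

Choose

$$\Lambda=\log\Big(1+\frac1{\sigma H}\Big),\qquad y=\frac{\log(1/h)}{3\kappa_\sigma},\qquad T=\lfloor Hy\rfloor,\qquad j=\frac{2y}\Lambda .$$

We split $\mathbb E\,\mathbb E_{\pi^{(1)}}\gamma^\tau$ into three parts.

1. If $\tau>T$, then $\gamma^\tau\le e^{-y}$.
2. By Chernoff's bound, more than $j$ of the first $T$ steps are noisy with probability at most $(1+1/H)^Te^{-j\Lambda}\le e^{-y}$.
3. By (5), $\Pr_\pi(\tau\le T)\le\gamma^{-T}h\le e^{2y}h$. Since $\sigma H\le1/\Lambda$, the right side of (6) is at most $h\exp\big(y[(3+2\log\frac1\sigma)/\Lambda+2]\big)\le he^{(3\kappa_\sigma-1)y}=e^{-y}$.

With (5), we obtain $\mathbb E\,G_{\pi^{(1)}}\le h+3h^{1/(3\kappa_\sigma)}\le4(H\delta)^{1/(6\kappa_\sigma)}$. $\square$

## A.5. Proof of Theorem 4.5

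Each learner computes an unrestricted policy $\hat\pi$. It then applies Algorithm 1 with $k$ draws if $\kappa=1+H/k$, and with one draw otherwise. By Theorem 4.4 and Jensen's inequality, every unit cost satisfies

$$\mathbb E\,G_{\tilde\pi}\le4\big(H\,\mathbb E\,G_{\hat\pi}\big)^{1/(6\kappa)}.\tag{7}$$

The first stages are due to Xie et al. (2021) and Zhan et al. (2022). We give short versions of their arguments, with unoptimized rates, that allow continuous actions. Empirical means $\hat{\mathbb E}$ use the first state $s_0$ and the last transition $(s,a,r,s')$ of each episode.

**Part (a).** Let $\ell(f',f,\pi)=(f'(s,a)-r-\gamma f(s',\pi))^2$. For $\beta>0$, let $\hat\pi\in\Pi$ maximize

$$\Psi(\pi)=\inf_{f\in\mathcal F}\Big\{(1-\gamma)\hat{\mathbb E}f(s_0,\pi)+\beta\Big(\hat{\mathbb E}\ell(f,f,\pi)-\inf_{f'\in\mathcal F}\hat{\mathbb E}\ell(f',f,\pi)\Big)\Big\}.$$

Let $\Delta_0$ and $\Delta_1$ be the largest deviations of the empirical means of $(1-\gamma)f(s_0,\pi)$ and $\ell$ from their expectations. Put $\xi=\sqrt{D\log(en)/n}$. Hoeffding's inequality on an $(H/n)$-cover gives $\mathbb E\Delta_0=O(\xi)$ and $\mathbb E\Delta_1=O(H^2\xi)$.

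By completeness, the term multiplying $\beta$ is within $2\Delta_1$ of $x_f^2$, where $x_f=\|f-\mathcal T^\pi f\|_{L^2(d_\mu)}$. Choosing $f=Q^{\hat\pi}$ gives $\Psi(\hat\pi)\le J_{\hat\pi}+\Delta_0+2\beta\Delta_1$. By (1) and coverage,

$$\Psi(\pi^*)\ge J^*+\inf_{x\ge0}\big(\beta x^2-\sqrt C\,x\big)-\Delta_0-2\beta\Delta_1 .$$

Thus $J^*-J_{\hat\pi}\le C/(4\beta)+2\Delta_0+4\beta\Delta_1$. With $\beta=\sqrt{C/\xi}/H$, the expected regret is $O(H\sqrt{C\xi})=O(HC^{1/2}D^{1/4}n^{-1/5})$. The stated sample size makes this at most $(\epsilon/4)^{6\kappa}/H$. Apply (7) with $G$ equal to regret.

**Part (b).** Let

$$\hat{\mathcal L}(V,\omega)=\hat{\mathbb E}\Big[(1-\gamma)V(s_0)+\omega(s,a)\big(r+\gamma V(s')-V(s)\big)-\tfrac\alpha2\omega(s,a)^2\Big],$$

with expectation $\mathcal L$. Let $\hat\omega\in\mathcal W$ maximize $\min_{V\in\mathcal V}\hat{\mathcal L}(V,\omega)$. Set $\hat\pi\propto\mu\hat\omega$, using $\mu$ where the normalizer vanishes. The deviation $\Delta=\max|\hat{\mathcal L}-\mathcal L|$ has mean $O\big(B^2\sqrt{\log(2|\mathcal V||\mathcal W|)/n}\big)$.

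By (1), $\mathcal L(V,\omega_\alpha)$ does not depend on $V$. The choice of $\hat\omega$ therefore gives $\mathcal L(V_\alpha,\omega_\alpha)\le\mathcal L(V_\alpha,\hat\omega)+2\Delta$. The function $\mathcal L(V_\alpha,\cdot)$ is $\alpha$-strongly concave and is maximized over nonnegative weights at $\omega_\alpha$. Hence $\|\hat\omega-\omega_\alpha\|^2_{L^2(d_\mu)}\le4\Delta/\alpha$.

At each state, rescale $\hat\omega$ to have the same $\mu$-mean as $\omega_\alpha$. The triangle inequality then gives

$$\mathbb E_{s\sim d_{\pi_\alpha}}\mathrm{TV}\big(\hat\pi(\cdot|s),\pi_\alpha(\cdot|s)\big)\le\|\hat\omega-\omega_\alpha\|_{L^1(d_\mu)}.$$

At states where the normalizer vanishes, use $\mathrm{TV}\le1$ instead. Couple the two policies until their actions first differ. Since $d_{\pi_\alpha}(\mathcal E_\alpha)=0$,

$$d_{\hat\pi}(\mathcal E_\alpha)\le H\|\hat\omega-\omega_\alpha\|_{L^1(d_\mu)}\le2H\sqrt{\Delta/\alpha}.$$

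The stated sample size makes the mean of this quantity at most $(\epsilon/(8B))^{6\kappa}/H$. By (7), $\mathbb E\,d_{\tilde\pi}(\mathcal E_\alpha)\le\epsilon/(2B)$, and Lemma 4.1 finishes the proof. $\square$

## A.6. Proof of Corollary 4.6

Theorem 4.5(a) gives $\kappa^*\le30\min\{1+H/k,\kappa_\sigma\}$. For $\sigma>0$, the instances of Theorem 4.2 have $C=2$ and $D$ polylogarithmic in $1/\epsilon$. Letting $\epsilon\to0$ gives $\kappa^*\ge\kappa_-$.

We also have $\kappa^*\ge1$ for every $\sigma$. Take the actions, rewards and policies $\mu,\pi_\pm$ of A.2 on just two absorbing states, one of which is $b$, with $d_0(b)=8\epsilon$. Assumption 3.1 holds with $C=2$ and $D=O(1)$ for $\mathcal F=\{r_\pm+\gamma V:V\in[0,H]^2\}$. With $n\le1/(16\epsilon)$, the data miss $b$ with probability at least $1/2$. For a uniform $z$, the expected regret is then at least $2\epsilon$.

If $\sigma\ge1/k$, then $q=1/(128k)$ and $\kappa_-\ge H\log8/(1920k)\ge H/(1000k)$. Hence $\max\{1,\kappa_-\}=\Omega(1+H/k)$.

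If $k=1$ and $\sigma>0$, then $\sigma/128\le q\le\min\{\sigma/2,1/128\}$. Therefore

$$\log\frac1{16q}\ge\frac37\log\frac1q\ge\frac3{14}\log\frac e\sigma,\qquad\log\Big(1+\frac1{qH}\Big)\le128\log\Big(1+\frac1{\sigma H}\Big).$$

So $\kappa_-=\Omega(\kappa_\sigma-1)$ and $\max\{1,\kappa_-\}=\Omega(\kappa_\sigma)$. For $\sigma=0$, the bound $\kappa^*\ge1=\kappa_0/2$ suffices. $\square$
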